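# *An Elementary Proof of Yamasaki's Duality Theorem for Programs in Paired Spaces*

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theory of linear programs in paired spaces goes back to K. S. Kretschmer [7]. The main theorem of M. Yamasaki [9] is a converse of Kretschmer's theorem. It says that if a program is consistent and has a finite value, and if an associated cone $H$ is weakly closed, then the dual program is consistent and there is no duality gap ([9], Theorem 8, with its dual form Theorem 8\*). The proof in [9] separates a point from a closed convex set, shows that the separating hyperplane is not vertical, and normalizes it. For later work on closedness conditions we refer to E. J. Anderson and P. Nash [1] and to P. D. Khanh, V. V. H. Khoa and T. H. Mo [5]. A. Shapiro [8] and C. Zălinescu [10] approach duality through the biconjugate of the value function, which again rests on separation.

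We shall prove the theorem, with unchanged hypotheses, from the definition of the weak topology and the existence of infima of real numbers. A weak neighborhood is described by finitely many linear inequalities. The closedness of $H$ gives the required estimate subject to these inequalities, and we remove them one at a time, each with an explicit multiplier. The proof needs no separation or extension theorem, no compactness and no norm. The coefficient of the cost equals $1$ throughout, so there is no vertical hyperplane to exclude and nothing to normalize.

The elementary devices involved are classical. Choosing one coefficient as an infimum is the step underlying E. Helly's extension argument [3] and Fourier–Motzkin elimination. Induction on the number of inequalities is used in H. Kneser's proof of the minimax theorem [6] and in D. Bartl's proof of the Farkas lemma [2]. Our contribution is only to apply them to the inequalities of a weak neighborhood, for which any feasible element supplies a Slater point.

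The proof consists of the lemma in §3 and the few lines following Theorem 1 in §4. The rest of §4 gives the dual form and a comparison with the usual proof. In §5 we treat the convex program of [9], assuming that its associated set is convex and weakly closed.

## § 2. Preliminaries

We write $R$ for the real line and $R_0$ for $[0,\infty)$. Let $X, Y$ and $Z, W$ be two pairs of real linear spaces in duality, both bilinear functionals being written $\langle\ ,\ \rangle$. Every space carries its weak topology, and $Z\times R$ and $Y\times R$ carry the product topologies, which are their weak topologies. By definition, the sets

$$\{z\in Z;\ 1+\langle z-z_0,\ w_k\rangle\geqq 0\ \text{ for } k=1,\dots,n\},\qquad w_1,\dots,w_n\in W,$$

form a base of neighborhoods of $z_0\in Z$. (A two-sided inequality is obtained by listing both $w_k$ and $-w_k$.) Cones are understood to be non-empty, so a closed cone contains $0$. For a cone $K$ in one member of a pair, $K^+$ is the closed convex cone of those elements of the other member which are non-negative on $K$.

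A *program* $(A,P,Q,y_0,z_0)$ consists of a continuous linear transformation $A\colon X\to Z$, closed convex cones $P\subset X$ and $Q\subset Z$, and elements $y_0\in Y$ and $z_0\in Z$. An element $x\in P$ is *feasible* if $Ax-z_0\in Q$, and the program is *consistent* if a feasible element exists. Its *value* is

$$M=\inf\{\langle x,y_0\rangle;\ x\in P,\ Ax-z_0\in Q\}.$$

Let $A^*\colon W\to Y$ be defined by $\langle x,A^*w\rangle=\langle Ax,w\rangle$. It exists because a continuous linear form on $X$ vanishes on the common kernel of finitely many elements of $Y$, and is therefore a linear combination of them. The *dual program* is $(A^*,Q^+,-P^+,-z_0,y_0)$, and its value is

$$M'=-\sup\{\langle z_0,w\rangle;\ w\in Q^+,\ y_0-A^*w\in P^+\}.$$

With these two programs we associate the convex cones

$$H=\{(Ax-z,\ \langle x,y_0\rangle+r);\ x\in P,\ z\in Q,\ r\in R_0\},$$

$$G=\{(A^*w+y,\ r-\langle z_0,w\rangle);\ w\in Q^+,\ y\in P^+,\ r\in R_0\}.$$

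## § 3. Elimination of constraints

We shall prove

LEMMA. *Let $U$ be a closed convex set in $Z\times R$, and let $m<b$. If $(z_0,b)\in U$ and $(z_0,m)\notin U$, then there is $w\in W$ such that*

$$r\geqq m+\langle z-z_0,\ w\rangle\qquad\text{for all }(z,r)\in U.\tag{1}$$

PROOF. Since $U$ is closed, there are $w_1,\dots,w_n\in W$ such that no point of $U$ with $r=m$ satisfies all the inequalities

$$h_k(z,r)=1+\langle z-z_0,\ w_k\rangle\geqq 0\qquad(k=1,\dots,n).$$

Let $U_k$ be the part of $U$ on which the first $k$ of them hold, so that $U_0=U$. Each $U_k$ is convex and contains $(z_0,b)$, where all the $h_k$ equal $1$. The function $r-m$ is positive at this point and has no zero on $U_n$. By convexity it is positive on $U_n$.

Suppose that $1\leqq k\leqq n$ and that an affine function $f$ is non-negative on $U_k$. Write $h=h_k$ and set

$$\lambda_k=\inf\{f(q)/h(q);\ q\in U_k,\ h(q)>0\}.\tag{2}$$

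As $q=(z_0,b)$ is admissible, $0\leqq\lambda_k<\infty$. We claim that $f(p)\geqq\lambda_kh(p)$ for every $p\in U_{k-1}$. If $h(p)>0$, this holds by (2). If $h(p)\leqq0$, take any $q$ as in (2). The convex combination

$$\frac{h(q)\,p-h(p)\,q}{h(q)-h(p)}$$

lies in $U_{k-1}$ and is a zero of $h$, so it lies in $U_k$. Hence $f$ is non-negative there, that is, $f(p)\geqq h(p)f(q)/h(q)$. Since $f(q)/h(q)$ can be taken arbitrarily close to $\lambda_k$, the claim follows.

Start from $f=r-m$ and replace $f$ by $f-\lambda_kh_k$ for $k=n,\dots,1$ in turn. We obtain on $U$

$$r-m\ \geqq\ \sum_k\lambda_kh_k(z,r)\ \geqq\ \Big\langle z-z_0,\ \sum_k\lambda_kw_k\Big\rangle,$$

which is (1) with $w=\sum\lambda_kw_k$.

## § 4. Duality theorems

We now obtain Theorem 8 of [9].

THEOREM 1. *Suppose that the program $(A,P,Q,y_0,z_0)$ is consistent, that its value $M$ is finite, and that $H$ is weakly closed. Then the dual program is consistent and $M'=-M$.*

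PROOF. A point $(z_0,r)$ belongs to $H$ exactly when $r\geqq\langle x,y_0\rangle$ for some feasible $x$. Hence the lemma applies to $U=H$, $b=M+1$ and any $m<M$. At the point $(Ax-z,\ \langle x,y_0\rangle)$, inequality (1) reads

$$\langle x,\ y_0-A^*w\rangle+\langle z,w\rangle+\langle z_0,w\rangle\geqq m\qquad(x\in P,\ z\in Q).$$

A linear form bounded below on a cone is non-negative on it. Thus $y_0-A^*w\in P^+$ and $w\in Q^+$, so $w$ is feasible for the dual program. Taking $x=0$ and $z=0$ gives $\langle z_0,w\rangle\geqq m$. As $m<M$ was arbitrary, $-M'\geqq M$. Finally, any $x$ and $w$ feasible for the respective programs satisfy

$$\langle z_0,w\rangle\leqq\langle Ax,w\rangle=\langle x,A^*w\rangle\leqq\langle x,y_0\rangle,$$

so that $-M'\leqq M$. This completes the proof.

To pass to the dual form we need the bipolar theorem for cones. It need not be quoted, since it is a special case of Theorem 1.

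COROLLARY. *If $K$ is a weakly closed convex cone in $Z$, then $K^{++}=K$.*

PROOF. Clearly $K\subset K^{++}$. Given $a\notin K$, take

$$X=Y=R,\quad P=R_0,\quad Q=K,\quad At=-ta,\quad y_0=1,\quad z_0=-a.$$

The constraint $(1-t)a\in K$ holds for $t=1$ and fails for $t<1$, so $M=1$. For each $c>0$, the part of $H$ on which $r\leqq c$ is the sum of the compact set $\{(-ta,r);\ 0\leqq t\leqq r\leqq c\}$ and the closed set $(-K)\times\{0\}$. These parts are closed, and hence so is $H$. Theorem 1 gives $w\in K^+$ with $\langle -a,w\rangle>0$. Therefore $a\notin K^{++}$.

From this we derive Theorem 8\* of [9].

THEOREM 1\*. *Suppose that the dual program is consistent, that its value $M'$ is finite, and that $G$ is weakly closed. Then the program $(A,P,Q,y_0,z_0)$ is consistent and $M=-M'$.*

PROOF. Apply Theorem 1 to the dual program, whose associated cone is $G$. By the corollary, used for $P$ and for $Q$, the dual of the dual program is $(A,-P,-Q,-y_0,-z_0)$. The substitution $x\mapsto-x$ turns this into the original program and preserves the value.

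REMARK 1. If the separation theorem is taken for granted, the usual proof of Theorem 1 takes only a few lines. The corollary shows, however, that the separation of a point from a weakly closed convex cone is itself an instance of Theorem 1. That citation therefore carries the difficulty, and the simplification claimed here concerns the complete argument.

To complete the usual proof one either proves the Hahn–Banach theorem and deduces its geometric form, or reduces to finite dimension. The second way starts from the same $w_1,\dots,w_n$ as ours. One maps $H$ into $R^{n+1}$, passes to the closure of the image, obtains a nearest point by compactness, and differentiates the squared distance (cf. the proof of the Farkas lemma in [4]). One must then show that the coefficient of $r$ is positive and divide by it. In §3 all these steps are replaced by formula (2) and one convex combination.

## § 5. Convex program

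In [9] the linear theorem is deduced from a theorem on convex programs ([9], Theorem 2). The lemma covers this setting as well. Let $C$ be a convex set, $Q$ a convex cone in $Z$, and $\varphi\colon C\to R$ and $\psi\colon C\to Z$ two mappings. We set

$$N=\inf\{\varphi(x);\ x\in C,\ \psi(x)\in Q\},\qquad N'=\sup_{w\in Q^+}\ \inf_{x\in C}\ \{\varphi(x)-\langle\psi(x),w\rangle\},$$

$$U=\{(\psi(x)-z,\ \varphi(x)+r);\ x\in C,\ z\in Q,\ r\in R_0\}.$$

The set $U$ is convex whenever $\varphi$ is convex and

$$\psi(tx_1+(1-t)x_2)-t\psi(x_1)-(1-t)\psi(x_2)\in Q\qquad(x_1,x_2\in C,\ 0<t<1).\tag{3}$$

We have

THEOREM 2. *If $N$ is finite and $U$ is convex and weakly closed, then $N=N'$.*

PROOF. Let $m<N$. Since $(0,N+1)\in U$ and $(0,m)\notin U$, the lemma gives $w\in W$ such that

$$\varphi(x)-\langle\psi(x),w\rangle+t\langle z,w\rangle\geqq m\qquad(x\in C,\ z\in Q,\ t>0).$$

Letting $t\to\infty$ we find $w\in Q^+$, and letting $t\to0$ we find $N'\geqq m$. Hence $N'\geqq N$. The reverse inequality holds because $\langle\psi(x),w\rangle\geqq0$ whenever $\psi(x)\in Q$ and $w\in Q^+$.

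REMARK 2. The proof in [9] also uses the convexity of $U$, but the condition on $\psi$ is printed there with the sign opposite to (3). The sign has to be read as in (3). Indeed, let $C=[0,2]$, $Z=W=R$, $Q=R_0$, $\varphi(x)=x$ and $\psi(x)=x^2-1$. The printed condition holds and $U$ is closed, yet

$$N=1,\qquad N'=\sup_{w\geqq0}\min(w,\ 2-3w)=1/2.$$

For affine $\psi$ the two conditions coincide, so the theorems on linear programs are unaffected.

## References

[1] E. J. Anderson and P. Nash: Linear programming in infinite-dimensional spaces, Wiley, Chichester, 1987.

[2] D. Bartl: A very short algebraic proof of the Farkas Lemma, Math. Methods Oper. Res., **75** (2012), 101–104.

[3] E. Helly: Über lineare Funktionaloperationen, Sitzungsber. Akad. Wiss. Wien, **121** (1912), 265–297.

[4] W. Kager: A short simple proof of closedness of convex cones and Farkas' lemma, arXiv:2208.11678 (2022).

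[5] P. D. Khanh, V. V. H. Khoa and T. H. Mo: Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390 (2026).

[6] H. Kneser: Sur un théorème fondamental de la théorie des jeux, C. R. Acad. Sci. Paris, **234** (1952), 2418–2420.

[7] K. S. Kretschmer: Programmes in paired spaces, Canad. J. Math., **13** (1961), 221–238.

[8] A. Shapiro: On duality theory of conic linear problems, Semi-infinite programming: recent advances, Kluwer, Dordrecht, 2001, 135–165.

[9] M. Yamasaki: Duality theorems in mathematical programmings and their applications, J. Sci. Hiroshima Univ. Ser. A-I, **32** (1968), 331–356.

[10] C. Zălinescu: On the duality gap and Gale's example in conic linear programming, arXiv:2205.12631 (2022).
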